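\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem,float,algorithm,algorithmic,microtype}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\tmcO}{\widetilde{\mathcal{O}}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\tf}{\tilde f}
\newcommand{\hf}{\hat f_N}
\newcommand{\one}{\mathbf{1}}

\title{Sample average approximation is exponentially worse than stochastic approximation for smooth nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

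\begin{document}
\maketitle

\begin{abstract}
Stochastic first-order methods find a surely feasible $\epsilon$-stationary point of a deterministically constrained stochastic nonconvex problem from polynomially many samples, in any dimension. Lu, Mei and Xiao asked whether sample average approximation (SAA) can do comparably well. We show that no method working with the sample average function can. First, even if every sample function is Lipschitz and smooth and there are no constraints, such a method needs $\exp(\Omega(\epsilon^{-2/3}))$ samples in high dimension, unless it evaluates the sample average doubly exponentially many times. This holds for all randomized methods and for derivatives of every order, whereas stochastic approximation solves the same problems with $\mcO(\epsilon^{-3})$ samples. Second, under the moment assumptions of Lu, Mei and Xiao, SAA has no dimension-free sample complexity at all, even with unlimited computation. In dimension $n\ge\widetilde\Omega(\epsilon^{-2})$, and for a fixed small failure probability, its sample complexity is $n\epsilon^{-3}$ under average smoothness and $n\epsilon^{-4}$ without it, up to a factor $\log n$. A perturbed penalty method attains these two rates, with sure feasibility, for every error bound exponent $\theta\ge1$.
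\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\bbE[\tf(x,\xi)]\qquad\text{s.t.}\quad c(x)=0,
\end{equation}
in which $X\subseteq\rr^n$ is closed and convex, $c$ is a known smooth mapping, and the possibly nonconvex objective is available only through independent samples $\xi_1,\dots,\xi_N$. There are two classical ways to use the samples \cite{NJLS,SDR}. Stochastic approximation spends them a few at a time. Sample average approximation (SAA) forms
\begin{equation}\label{saa}
\hf(x):=\frac1N\sum_{i=1}^N\tf(x,\xi_i)
\end{equation}
and hands this function to a solver. SAA is attractive for constrained problems because any nonlinear programming code can serve as the solver. In machine learning it is known as full-batch training.

Stochastic approximation is well understood. Without constraints, it finds an $\epsilon$-stationary point from $\mcO(\epsilon^{-4})$ samples when $f$ is smooth \cite{GL}, and from $\mcO(\epsilon^{-3})$ samples when $\tf$ is smooth on average \cite{FLLZ}. Both rates are optimal for stochastic first-order oracles \cite{ACDFSW}. Lu, Mei and Xiao \cite{LMX} treated \eqref{prob} under an error bound with exponent $\theta\ge1$. Their methods return an $\epsilon$-\emph{surely feasible stochastic stationary point} ($\epsilon$-SFSSP): the constraint violation never exceeds $\epsilon$, and the stationarity residual has mean at most $\epsilon$. For $\theta=1$ they recover both unconstrained rates up to logarithms. None of these bounds depends on $n$. They close by asking whether an SAA approach can produce an $\epsilon$-SFSSP with comparable sample and first-order operation complexities.

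Existing results do not decide this question. Uniform convergence gives sample sizes of order $\tmcO(n\epsilon^{-2})$ under light tails and smoothness of the sample functions \cite{FSS,MBM,SDR}. Minimizers of $\hf$ can generalize poorly in high dimension \cite{BL,Fel,SSSS}, and related failures for stationarity in nonsmooth problems appear in \cite{ADS,WDJ}. A solver, however, need not return a minimizer of $\hf$. It may regularize, stop early or inject noise. For convex Lipschitz losses, regularization alone removes the dependence on $n$ \cite{SSSS}; see \cite{FSSSSW} for stationarity. The closest earlier result is that of Amir, Carmon, Koren and Livni \cite{ACKL}, who showed that full-batch methods need $\Omega(\epsilon^{-4})$ iterations on nonsmooth convex problems if their sample size is to be independent of $n$. That separation is polynomial, and a polynomial number of extra iterations restores the optimal sample size \cite{BFGT}. Polynomial lower bounds are also known for answering adaptive gradient queries accurately \cite{Liv}.

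We show that for nonconvex problems the loss caused by averaging is far larger, and that the choice of solver does not repair it. Our contributions are the following.
\begin{itemize}
\item Even for unconstrained problems with Lipschitz and smooth sample functions, every randomized method that queries $\hf$ needs either $\exp(\Omega(\epsilon^{-2/3}))$ samples or doubly exponentially many queries (Theorem \ref{thm:exp}). For $\theta=1$, $\exp(\mcO(\epsilon^{-2}))$ samples suffice in every dimension (Theorem \ref{thm:upper}).
\item Under the moment assumptions of \cite{LMX}, a method that knows the whole function $\hf$ still needs $\Omega(n\epsilon^{-3}/\log n)$ samples under average smoothness and $\Omega(n\epsilon^{-4}/\log n)$ samples without it (Theorem \ref{thm:dim}).
\item A perturbed penalty method matches the last two bounds up to the factor $\log n$, for every $\theta\ge1$ and with sure feasibility (Theorem \ref{thm:upper}). Thus averaging multiplies the rates of stochastic approximation by the dimension.
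\end{itemize}
To our knowledge, Theorem \ref{thm:exp} is the first superpolynomial separation between stochastic approximation and arbitrary full-batch methods for finding stationary points of smooth problems.

Subsection \ref{sec:notation} fixes the setting. Sections \ref{sec:exp} and \ref{sec:dim} state the two lower bounds, and Section \ref{sec:upper} presents the upper bounds. All proofs are in Section \ref{sec:proof}, and Section \ref{sec:conclude} lists what remains open.

\subsection{Notation, terminology, and assumption}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\cB(r)$ for the ball of radius $r$ about the origin, $\Pi_S$ for the projection onto $S$, and $\mcN_S(x)$ for the normal cone. A mapping is $L$-\emph{smooth} if its derivative is $L$-Lipschitz, and $\nabla c$ is the transposed Jacobian of $c$. For a vector $z$ and a set $S$ of indices, $z\one_S$ is obtained by setting the entries outside $S$ to zero. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change between occurrences. We fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

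The stationarity residual of $x\in X$ is
\[
\mcR(x):=\inf_\lambda\ \dist\big(0,\nabla f(x)+\nabla c(x)\lambda+\mcN_X(x)\big).
\]
Let $\hat x\in X$ be a random point with $\|c(\hat x)\|\le\epsilon$ surely. It is an $\epsilon$-SFSSP if $\bbE[\mcR(\hat x)]\le\epsilon$. We call it an $(\epsilon,\beta)$-\emph{solution} if $\bbP(\mcR(\hat x)>\epsilon)\le\beta$. By Markov's inequality, an $\epsilon$-SFSSP is an $(\epsilon/\beta,\beta)$-solution.

An \emph{SAA method} with $N$ samples is a measurable, possibly randomized rule that maps the function $\hf$ to a point $\hat x\in X$. It knows $X$, $c$, the initial point and all constants in our assumptions. It \emph{makes $Q$ queries} if it accesses $\hf$ only at $Q$ adaptively chosen points. At each of them it may learn anything that is determined by $\hf$ on an arbitrarily small neighborhood, such as the value and all existing derivatives. The output need not be a queried point.

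The following assumption is in force throughout.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item A point $x_1\in X$ with $c(x_1)=0$ is given, and $f(x_1)-\inf_X\{f+\|c\|^2/2\}\le\Delta$.
\item The function $f$ is $L$-smooth and $\|\nabla f\|\le L_f$ on $X$.
\item Each $\tf(\cdot,\xi)$ is continuously differentiable, and for all $x\in X$,
\[
\bbE[\nabla\tf(x,\xi)]=\nabla f(x),\qquad \bbE\|\nabla\tf(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .
\]
\item The mapping $c$ is $L_{\nabla c}$-smooth on $X$, and for some $\gamma>0$ and $\theta\ge1$,
\begin{equation}\label{err}
\dist\big(0,\nabla c(x)c(x)+\mcN_X(x)\big)\ge\gamma\|c(x)\|^\theta\qquad\forall x\in X.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item This is the setting of \cite{LMX}, except that we start from a feasible point, which can be found without samples, and that we do not need $c$ to be bounded or Lipschitz.
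\item Our hard instances have $c\equiv0$. They therefore satisfy the assumptions of \cite{LMX} for every $\gamma$ and $\theta$.
\item A method that may access the terms of \eqref{saa} one by one can simply run stochastic approximation. The question of \cite{LMX} is trivial for such methods, and we do not count them as SAA methods.
\end{enumerate}
\end{rem}

\section{An exponential lower bound for SAA with smooth sample functions}\label{sec:exp}

We begin with a setting that favors SAA. The noise is bounded, and $\hf$ is as regular as $f$.

\begin{assumption}\label{a-sure}
For every $\xi$, the function $\tf(\cdot,\xi)$ is $L$-smooth on $X$, and $\|\nabla\tf(x,\xi)\|\le L_f$ and $\|\nabla\tf(x,\xi)-\nabla f(x)\|\le\sigma$ for all $x\in X$.
\end{assumption}

The following theorem is our main result. It is proved in Subsection \ref{sec:proof-exp}.

\begin{thm}\label{thm:exp}
There is an absolute constant $\kappa>0$ with the following property. Let $G=\min\{L_f,\sigma,\sqrt{L\Delta}\}$, $0<\epsilon\le\kappa G$, and
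\[
\bar N=\exp\big(\kappa(G/\epsilon)^{2/3}\big).
\]
Then there is a dimension $n$ such that, for every SAA method that uses $N\le\bar N$ samples and makes $Q\le e^{\bar N}$ queries, some instance of \eqref{prob} with $X=\rr^n$ and $c\equiv0$ satisfies Assumptions \ref{a1} and \ref{a-sure} and
\[
\bbP\big(\|\nabla f(\hat x)\|\le\epsilon\big)\le e^{-\bar N}.
\]
\end{thm}

The idea is as follows. A sample is a vector of random signs with unknown mean $\mu$. The objective has $K\approx\epsilon^{-2/3}$ blocks. Each block stores weights on lists of coordinates, and feeds its tensor square to the next block, which doubles the length of the lists. Every approximate stationary point must put most of its last block on lists of $2^K$ coordinates over which $\mu$ has a large average. This part of the objective is affine in the sample, so it reveals only the sample mean.

A list chosen by looking at the sample mean carries a selection bias. If $\mu$ is large on it, then each of the $N$ samples exceeds $\mu$ on it by about $1/N$. When $2^K\gg N^2$, a single sample function can detect this excess, and it then switches off a final term of the objective. A fresh sample shows no excess. The final term is therefore present in $f$, but absent from $\hf$ at every point the method queries.

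The selection bias calculation comes from fingerprinting arguments in differential privacy \cite{BUV,SU}. Chains of blocks are standard in lower bounds for stationarity \cite{CDHS}. The new ingredient is a chain that forces an exponentially long selection at \emph{every} approximate stationary point, including saddle points, while its smoothness constant and range stay polynomial in $K$.

One gradient of $\hf$ costs $N$ gradients of $\tf$. Hence Theorem \ref{thm:exp} and Markov's inequality give the following answer to the question of \cite{LMX}.

\begin{coro}\label{coro:exp}
Fix the constants in Assumptions \ref{a1} and \ref{a-sure}. Suppose that an SAA method with $N$ samples and $Q$ queries returns an $\epsilon$-SFSSP on all instances in all dimensions. Then
\[
N\ge\exp(\Omega(\epsilon^{-2/3}))\qquad\text{or}\qquad Q\ge\exp\exp(\Omega(\epsilon^{-2/3})).
\]
In either case its first-order operation complexity $NQ$ is $\exp(\Omega(\epsilon^{-2/3}))$.
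\end{coro}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item The same instances are solved with $\mcO(\epsilon^{-3})$ samples and operations by the method of \cite{FLLZ}, and with $\tmcO(\epsilon^{-3})$ by \cite[Algorithm 1]{LMX}.
\item The theorem covers full-batch gradient, Langevin, quasi-Newton, trust-region and SQP methods, with any regularization and stopping rule. The success probability is so small that solving polynomially many independent replications and keeping the best answer also fails.
\item The dimension in Theorem \ref{thm:exp} is doubly exponential in $\epsilon^{-2/3}$, so the theorem is a statement about dimension-free guarantees. The next section treats polynomial dimension.
\end{enumerate}
\end{rem}

\section{A lower bound for SAA under moment conditions}\label{sec:dim}

The analysis of \cite{LMX} uses only second moments. It assumes either Assumption \ref{a1} alone or, in addition, the following condition.

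\begin{assumption}\label{a-avg}
For all $x,x'\in X$, $\ \bbE\|\nabla\tf(x,\xi)-\nabla\tf(x',\xi)\|^2\le L^2\|x-x'\|^2$.
\end{assumption}

In these settings we obtain a lower bound with no restriction on queries or computation. It is proved in Subsection \ref{sec:proof-dim}.

\begin{thm}\label{thm:dim}
There is an absolute constant $\kappa>0$ with the following property. Let $L_f\ge\sqrt{L\Delta}$, $0<\epsilon\le\kappa\min\{\sigma,L\Delta/\sigma\}$, $0<\beta\le1/16$ and $n\ge2$. Consider instances of \eqref{prob} in $\rr^n$ in which $c\equiv0$ and $X$ is a product of two balls.
\begin{enumerate}[label=(\roman*)]
\item Let $n/\log n\ge L\Delta/\epsilon^2$. An SAA method that returns an $(\epsilon,\beta)$-solution on all such instances satisfying Assumption \ref{a1} must have
\[
N\ge\kappa\,\frac{n}{\log n}\cdot\frac{L\Delta\sigma^2}{\beta\epsilon^4}.
\]
\item Let $n/\log n\ge L\Delta/(\sigma\epsilon)$. An SAA method that returns an $(\epsilon,\beta)$-solution on all such instances satisfying Assumptions \ref{a1} and \ref{a-avg} must have
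\[
N\ge\kappa\,\frac{n}{\log n}\cdot\frac{L\Delta\sigma}{\beta\epsilon^3}.
\]
\end{enumerate}
\end{thm}

Here $f$ is a chain with $T$ links, and a rare sample turns $\hf$ into a chain that forks. The true and false branches are interchangeable, and they end at different points. In dimension $n$, an angle of about $n^{-1/2}$ between the branches is enough to hide the false one from any fixed point. Placing the fork at a random link divides the variance by a further factor $T$. The chain and the smooth selection of its last active link are adapted from \cite{ACDFSW,CDHS}.

\begin{rem}
Taking $\beta=1/16$ gives the lower bounds $\Omega(n\epsilon^{-4}/\log n)$ and $\Omega(n\epsilon^{-3}/\log n)$ for finding an $\epsilon$-SFSSP. For fixed small $\epsilon$, no sample size works in all dimensions. The bounds also show that the familiar rate $\tmcO(n\epsilon^{-2})$ of SAA does not survive under second moment assumptions.
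\end{rem}

\section{A perturbed penalty method for the sample average problem}\label{sec:upper}

We now give an SAA method that attains the bounds of Theorem \ref{thm:dim} and has a dimension-free guarantee under Assumption \ref{a-sure}. Its components are known. Truncating the gradient estimate to obtain sure feasibility is from \cite{LMX}. Proximal steps on a nonconvex deterministic term are used in \cite{XJY}. The recursive estimator is that of \cite{FLLZ}, with Gaussian perturbations as in \cite{ABGGMU}. The perturbations make the iterates statistically close to those of a run on $f$ itself.

\begin{algorithm}[H]
\caption{A perturbed penalty method for the sample average problem}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1$, $\epsilon>0$, $\beta\in(0,1)$, $\ell\ge L$, $s\ge0$, and an integer $q\ge1$.
\STATE Set $K=\lceil400\ell\Delta/\epsilon^2\rceil$, $\rho=\max\{1,3L_f/(\gamma\epsilon^\theta)\}$ and $\bar n=\max\{n,2\log(4K/\beta)\}$.
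\FOR{$k=1,\dots,K$}
\STATE Draw a centered Gaussian vector $\zeta_k$ with covariance $I/\bar n$.
\STATE If $q$ divides $k-1$, set $v_k=\nabla\hf(x_k)+s\zeta_k$.
\STATE Otherwise set $v_k=v_{k-1}+\nabla\hf(x_k)-\nabla\hf(x_{k-1})+sq^{-1/2}\zeta_k$.
\STATE Set $g_k=\Pi_{\cB(L_f)}(v_k)$.
\STATE Choose $x_{k+1}\in\arg\min_{x\in X}\{\langle g_k,x\rangle+\ell\|x-x_k\|^2+\rho\|c(x)\|^2/2\}$ by a fixed measurable rule.
\ENDFOR
\STATE Return $\hat x=x_{k+1}$ for the first $k$ that minimizes $\|x_{k+1}-x_k\|$.
\end{algorithmic}
\end{algorithm}

The method makes $K$ queries. Its subproblems involve no samples, and we do not count the cost of solving them. The next theorem is proved in Subsection \ref{sec:proof-upper}.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{a1} holds and $0<\epsilon\le\sigma$. Then Algorithm \ref{alg} returns an $(\epsilon,\beta)$-solution in each of the following cases.
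\begin{enumerate}[label=(\roman*)]
\item $\ell=L$, $s=\epsilon/40$, $q=1$, and $N\ge3200\,\bar nK\sigma^2/(\beta\epsilon^2)$.
\item Assumption \ref{a-avg} holds, $\ell=L$, $s=\epsilon/40$, $q=\lceil\sigma/\epsilon\rceil$, and $N\ge3200\,\bar n(\sigma^2+3K\sigma\epsilon)/(\beta\epsilon^2)$.
\item Assumption \ref{a-sure} holds, $\ell=L+\rho\epsilon L_{\nabla c}$, $s=0$, $q=1$, and $N\ge25\cdot9^K\sigma^2/(\beta\epsilon^2)$.
\end{enumerate}
In case (iii) the output is also an $\epsilon$-SFSSP.
\end{thm}

Together with Theorem \ref{thm:dim}, this determines the sample complexity of SAA under moment conditions.

\begin{coro}\label{coro:tight}
Let $\theta\ge1$, let the parameters be as in Theorem \ref{thm:dim}, and suppose that $\beta\ge e^{-n}$. Up to a factor $\mcO(\log n)$, the least sample size with which an SAA method finds an $(\epsilon,\beta)$-solution of \eqref{prob} is
\[
\frac{nL\Delta\sigma^2}{\beta\epsilon^4}\ \text{ under Assumption \ref{a1}},\qquad
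\frac{nL\Delta\sigma}{\beta\epsilon^3}\ \text{ under Assumptions \ref{a1} and \ref{a-avg}}.
\]
\end{coro}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item In case (iii), $\exp(\mcO(\epsilon^{-1-\theta}))$ samples suffice in every dimension. This is $\exp(\mcO(\epsilon^{-2}))$ when $\theta=1$, and the same bound holds when $c$ is affine.
\item Since $\mcR\le L_f$ on $X$, an $(\epsilon/2,\epsilon/(2L_f))$-solution is an $\epsilon$-SFSSP. Cases (i) and (ii) thus give an $\epsilon$-SFSSP at the cost of one more factor $\epsilon^{-1}$.
\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proof}

We use two standard tail bounds. Hoeffding's inequality says that the average of $M$ independent variables, each lying in an interval of length $b$, exceeds its mean by $t$ or more with probability at most $\exp(-2Mt^2/b^2)$. If $\zeta$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|x\|\le1$, then
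\begin{equation}\label{cap}
\bbP(\langle\zeta,x\rangle\ge t)\le e^{-dt^2/2}\qquad\forall t>0.
\end{equation}

The hard instances are built at unit scale, with $x_1=0$. The $(s_1,s_2)$-\emph{rescaling} of an instance replaces $\tf(x,\xi)$ by $(s_1^2/s_2)\tf(s_2x/s_1,\xi)$ and $X$ by $(s_1/s_2)X$. It multiplies gradients and residuals by $s_1$, smoothness constants by $s_2$, and the initial gap by $s_1^2/s_2$.

\subsection{Proof of the main result in Section \ref{sec:exp}}\label{sec:proof-exp}

We first construct the doubling chain and describe its approximate stationary points (Lemma \ref{l-chain}). We then quantify the selection bias (Lemma \ref{l-bias}) and add the final term.

Fix an integer $K\ge48$ and set
\[
M=2^K,\qquad d=256^MM^2,\qquad\Lambda=80(K+1),\qquad t_k=\frac12-\frac{k}{4(K+1)}\quad(0\le k\le K+1).
\]
For $0\le k\le K$, let $\Omega_k=\{1,\dots,d\}^{2^k}$ be the set of lists of length $2^k$. We identify $\Omega_k$ with $\Omega_{k-1}\times\Omega_{k-1}$. For $u\in\rr^d$ and $\omega\in\Omega_k$, write
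\[
u[\omega]=2^{-k}\sum_{j=1}^{2^k}u_{\omega_j}.
\]
The variable is $z=(z_0,\dots,z_K)$ with $z_k\in\rr^{\Omega_k}$. Define
\[
b_k=\tfrac14\big(16/\sqrt d\big)^{2^k},\qquad B_k=\{p\in[0,b_k]^{\Omega_k}:\|p\|\le1\},
\]
so that $b_0=4/\sqrt d$ and $b_k=4b_{k-1}^2$. Let $\phi_0(z)$ be the vector with all entries $d^{-1/2}$, and let $\phi_k(z)=z_{k-1}\otimes z_{k-1}$ for $k\ge1$. For $u\in[-1,1]^d$, let $D_k^u$ be the diagonal matrix with entries $\Lambda(u[\omega]-t_k)$, $\omega\in\Omega_k$. Then $\|D_k^u\|\le2\Lambda$.

To obtain globally bounded derivatives, put $\bar z_k=(1-\psi(\|z_k\|^2-4))z_k$. We have $\|\bar z_k\|^2\le5$, and $\bar z_k=z_k$ when $\|z_k\|\le2$. The first two derivatives of $z_k\mapsto\bar z_k$ are bounded by absolute constants. Define
\[
H_u(z)=\sum_{k=0}^K\Big(\langle\bar z_k,\phi_k(\bar z)\rangle+\tfrac12\langle\bar z_k,D_k^u\bar z_k\rangle\Big).
\]
Each summand involves at most two consecutive blocks, and its value and first two derivatives are bounded by $C\Lambda$. In particular, $\|\nabla_{z_k}H_u\|\le C_1\Lambda$ for some $C_1\ge1$.

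Let $h(t)=t^2/2$ on $[0,1]$ and $h(t)=t-1/2$ for $t\ge1$. For a closed convex set $B$, the function $h(\dist(\cdot,B))$ is the Moreau envelope of $\dist(\cdot,B)$. It is $1$-smooth, with gradient $(z-\Pi_B(z))/\max\{1,\dist(z,B)\}$. Set $A=1000C_1\Lambda$ and
\[
F_u(z)=A\sum_{k=0}^Kh(\dist(z_k,B_k))-H_u(z).
\]
The function $F_u$ is \emph{affine in $u$}. Since the Hessian of $H_u$ is block tridiagonal,
\begin{equation}\label{F-bounds}
F_u\text{ is $CK$-smooth},\qquad\|\nabla F_u\|\le CK^{3/2},\qquad F_u(0)=0,\qquad F_u\ge-CK^2 .
\end{equation}
Let $\Omega^*(u)$ be the set of lists $\omega\in\Omega_K$ that have distinct entries and satisfy $u[\omega]\ge1/4$. The first lemma shows that every approximate stationary point concentrates on this set.

\begin{lemma}\label{l-chain}
Suppose that at least $d/5$ entries of $u\in[-1,1]^d$ are at least $1/2$. If $\|\nabla F_u(z)\|\le1/20$, then $\|z_K\|^2\le1.01$ and $\|z_K\one_{\Omega^*(u)}\|^2\ge0.9$.
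\end{lemma}

\begin{proof}
Let $p_k=\Pi_{B_k}(z_k)$. The $k$th block of the gradient gives
\[
A\min\{1,\|z_k-p_k\|\}\le C_1\Lambda+1/20\le2C_1\Lambda,
\]
so $\|z_k-p_k\|\le1/500$ for all $k$. In particular, $\|z_K\|^2\le1.01$, and the map $z\mapsto\bar z$ is the identity near $z$.

For $k<K$, view $z_{k+1}$ as a square matrix and put $\chi_k(z)=(z_{k+1}+z_{k+1}^\top)z_k$. Put $\chi_K=0$. Then
\[
\nabla_{z_k}F_u(z)=A(z_k-p_k)-D_k^uz_k-\phi_k(z)-\chi_k(z).
\]
Replacing $z$ by $p$ changes $\phi_k+\chi_k$ by at most $3(2+1/500)/500<1/20$ in norm. Hence
\begin{equation}\label{balance}
r_k:=(AI-D_k^u)(z_k-p_k)-D_k^up_k-\phi_k(p)-\chi_k(p)\quad\text{satisfies}\quad\|r_k\|\le1/10 .
\end{equation}
The diagonal matrix $AI-D_k^u$ has positive entries. The vectors $\phi_k(p)$ and $\chi_k(p)$ are nonnegative, with norms at most $1$ and $2$, respectively. Since $z_k-p_k\in\mcN_{B_k}(p_k)$, varying one coordinate of $p_k$ within $B_k$ shows that
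\begin{enumerate}[label=(\alph*)]
\item $(z_k-p_k)(\omega)\ge0$ if $p_k(\omega)>0$;
\item $(z_k-p_k)(\omega)\le0$ if $p_k(\omega)<b_k$ and $\|p_k\|<1$.
\end{enumerate}

Let $G_k=\{\omega\in\Omega_k:u[\omega]\ge t_{k+1}\}$. Outside $G_k$, the entries of $D_k^u$ are below $-20$. By (a) and \eqref{balance}, $20p_k\le\phi_k(p)+\chi_k(p)+|r_k|$ holds entrywise there. Therefore
\begin{equation}\label{bad-mass}
\|p_k\one_{\Omega_k\setminus G_k}\|\le3.1/20\le1/5 .
\end{equation}

We next prove by induction that $\|p_k\|=1$. Let $E_0=\{j:u_j\ge1/2\}$, and let $E_k=G_{k-1}\times G_{k-1}$ for $k\ge1$. On $E_k$ we have $u[\omega]\ge t_k$, so the entries of $D_k^u$ are nonnegative there. Moreover,
\begin{equation}\label{feed}
\|\phi_k(p)\one_{E_k}\|\ge5^{-1/2}>0.4 .
\end{equation}
For $k=0$ this is the hypothesis on $u$. For $k\ge1$ the left side equals $\|p_{k-1}\one_{G_{k-1}}\|^2$, which is at least $24/25$ by the induction hypothesis and \eqref{bad-mass}.

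Suppose that $\|p_k\|<1$, and let $\omega\in E_k$. All entries of $\phi_k(p)$ are at most $b_k/4$. So if $p_k(\omega)=b_k$, then $\phi_k(p)(\omega)\le p_k(\omega)/4$. If $p_k(\omega)<b_k$, then by (b) all four terms defining $r_k(\omega)$ are nonpositive, and $\phi_k(p)(\omega)\le|r_k(\omega)|$. It follows that $\|\phi_k(p)\one_{E_k}\|\le1/4+1/10$, which contradicts \eqref{feed}. This completes the induction.

As $t_{K+1}=1/4$, the set $\Omega^*(u)$ consists of the lists in $G_K$ with distinct entries. At most $M^2d^{M-1}/2$ lists in $\Omega_K$ have a repeated entry, and they contribute at most $b_K^2M^2d^{M-1}/2=1/32$ to $\|p_K\|^2$. Thus $\|p_K\one_{\Omega^*(u)}\|^2\ge24/25-1/32>0.92$. The claim follows from $\|z_K-p_K\|\le1/500$.
\end{proof}

Now let $\mu$ be uniform on $[-1,1]^d$. Given $\mu$, a sample $\xi\in\{-1,1\}^d$ has independent entries and mean $\mu$. Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_N$, and define
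\[
S(\xi)=\Big\{\omega\in\Omega^*(\mu):\ \xi[\omega]\le\mu[\omega]+\frac1{4N}\Big\},\qquad\tau=\exp\Big(-\frac{M}{512N^2}\Big).
\]
The next lemma contrasts a fresh sample with one that has entered $\bar\xi$.

\begin{lemma}\label{l-bias}
\begin{enumerate}[label=(\roman*)]
\item For every $\mu$ and every $\omega\in\Omega^*(\mu)$, $\ \bbP(\omega\notin S(\xi)\mid\mu)\le\tau$.
\item For every $\omega\in\Omega_K$ and every $i\le N$, $\ \bbP(\omega\in S(\xi_i)\mid\bar\xi)\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is Hoeffding's inequality, since the $M$ entries of $\omega$ are distinct.

For (ii), we may assume that $\omega$ has distinct entries. Let $Y=\xi_i-(1+2/N)\mu$. Given $\bar\xi$, the entries of $Y$ are independent and lie in $[-4,4]$. By symmetry among the samples, $\bbE[\xi_i\mid\bar\xi]=\bar\xi$. If $m$ of the $N$ signs in coordinate $j$ are positive, the posterior law of $(1+\mu_j)/2$ is $\mathrm{Beta}(m+1,N-m+1)$, whose mean is $(m+1)/(N+2)$. Hence $\bbE[\mu\mid\bar\xi]=N\bar\xi/(N+2)$, and so $\bbE[Y\mid\bar\xi]=0$. On the other hand, $\omega\in S(\xi_i)$ implies
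\[
Y[\omega]=\xi_i[\omega]-\mu[\omega]-\frac2N\mu[\omega]\le\frac1{4N}-\frac1{2N}=-\frac1{4N}.
\]
By Hoeffding's inequality, this event has conditional probability at most $\tau$.
\end{proof}

We can now prove Theorem \ref{thm:exp}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exp}}]
Put $N_0=2^{K/4}\ge4096$, and suppose that $N\le N_0$ and $1\le Q\le e^{N_0}$. Then
\begin{equation}\label{tau}
20NQ\tau\le\exp(3N_0-N_0^2/512)\le e^{-2N_0}.
\end{equation}

\emph{The instances.} Let $\varphi$ be uniform on the unit sphere of $\rr^d$ and independent of everything else. For $x=(z,w)$ with $w\in\rr^d$, define
\begin{align*}
\Gamma_\xi(z)&=\psi\big(4\|\bar z_K\one_{S(\xi)}\|^2-1\big),\\
\tf(x,\xi)&=F_\xi(z)+\eta h(\|w\|)+\eta\,\Gamma_\xi(z)\big(h(\|w-\varphi\|)-h(\|w\|)\big).
\end{align*}
The first two derivatives of $\Gamma_\xi$ are bounded by absolute constants. We choose the absolute constant $\eta\in(0,1/10]$ so that $\eta\|\nabla\Gamma_\xi\|\le1/40$. The difference $h(\|w-\varphi\|)-h(\|w\|)$ is at most $1$ in absolute value, and is $2$-Lipschitz and $2$-smooth. Hence every $\tf(\cdot,\xi)$ obeys the bounds \eqref{F-bounds}, with a larger $C$. Each pair $(\mu,\varphi)$ defines an instance. Since $F_u$ is affine in $u$, its objective is
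\[
f(x)=F_\mu(z)+\eta(1-\bar\Gamma(z))h(\|w\|)+\eta\bar\Gamma(z)h(\|w-\varphi\|),\qquad\bar\Gamma(z)=\bbE[\Gamma_\xi(z)\mid\mu].
\]

\emph{Stationary points reveal $\varphi$.} By Hoeffding's inequality, $\mu$ satisfies the hypothesis of Lemma \ref{l-chain} except with probability $e^{-d/200}$. For such $\mu$ we claim that
\begin{equation}\label{reveal}
\|\nabla f(z,w)\|\le\eta/4\quad\Longrightarrow\quad\|w-\varphi\|<1/2 .
\end{equation}
Indeed, the left side gives $\|\nabla F_\mu(z)\|\le\eta/4+1/40\le1/20$, so Lemma \ref{l-chain} applies and $\bar z_K=z_K$. Thus $\Gamma_\xi(z)=1$ unless $\|z_K\one_{\Omega^*(\mu)\setminus S(\xi)}\|^2>0.4$. By Lemma \ref{l-bias}(i) and Markov's inequality, the latter event has probability at most $3\tau$. So $\bar\Gamma(z)\ge0.9$. If $\|w-\varphi\|\ge1/2$, then $\|\nabla_wf\|\ge\eta(0.9\cdot0.5-0.1)>\eta/4$. This proves \eqref{reveal}.

\emph{Queries do not reveal $\varphi$.} Run the method, with the same random seed, on the function
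\[
f^\circ(x)=F_{\bar\xi}(z)+\eta h(\|w\|).
\]
The queries and the output $(z^\circ,w^\circ)$ of this auxiliary run depend only on $\bar\xi$ and the seed. By Lemma \ref{l-bias}(ii), each of its queries $(z,w)$ satisfies $\bbE\|\bar z_K\one_{S(\xi_i)}\|^2\le5\tau$ for every $i$. By Markov's inequality and a union bound, except with probability $20NQ\tau$, we have $\|\bar z_K\one_{S(\xi_i)}\|^2<1/4$ for all queries and all $i$. In that event every $\Gamma_{\xi_i}$ vanishes on a neighborhood of every query, so $\hf=f^\circ$ there. By induction on the queries, the real run then coincides with the auxiliary run.

The vector $w^\circ$ is independent of $\varphi$. The inequality $\|w^\circ-\varphi\|<1/2$ implies $w^\circ\ne0$ and $\langle\varphi,w^\circ/\|w^\circ\|\rangle\ge\sqrt3/2$. By \eqref{cap}, it has probability at most $e^{-3d/8}$. With \eqref{tau} and \eqref{reveal}, we obtain
\[
\bbP\big(\|\nabla f(\hat x)\|\le\eta/4\big)\le e^{-d/200}+20NQ\tau+e^{-3d/8}\le3e^{-2N_0}\le e^{-N_0}.
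\]
This probability is an average over $(\mu,\varphi)$, so the same bound holds for some fixed pair.

\emph{Rescaling.} Let $C$ be the constant with which $\tf$ obeys \eqref{F-bounds}. Apply the $(s_1,s_2)$-rescaling with $s_1=4\epsilon/\eta$ and $s_2=L/(CK)$. The threshold $\eta/4$ becomes $\epsilon$, and each sample function becomes $L$-smooth. The gradients are bounded by $Cs_1K^{3/2}$, and the initial gap is at most $C^2s_1^2K^3/L$. Hence Assumptions \ref{a1} and \ref{a-sure} hold whenever $Cs_1K^{3/2}\le G/2$. Take $K=\lfloor(\eta G/(8C\epsilon))^{2/3}\rfloor$. For a small enough absolute constant $\kappa$, the condition $\epsilon\le\kappa G$ gives $K\ge48$ and $N_0\ge\bar N$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:dim}}\label{sec:proof-dim}

We construct a chain whose approximate stationary points identify its last direction (Lemma \ref{l-end}). We then show that a fork can be added with very small variance (Lemma \ref{l-fork}). The notation of the previous subsection is not retained.

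Let $T\ge1$ and $n\ge2$ be integers with $n\ge10^4T\log n$. Write $x=(z,w)\in\rr^{\lceil n/2\rceil}\times\rr^{\lfloor n/2\rfloor}$, and let $X=\cB(10\sqrt T)\times\cB(1)$. For $y\in\rr^T$, put $y_0=4$ and
\[
\lambda_k(y)=\psi(y_{k-1}-3)\Big[1-\psi\Big(\sum_{l=k}^T\psi(y_l-2)\Big)\Big],\qquad1\le k\le T+1 .
\]
Let $k(y)=1+\max\{l:0\le l\le T,\ y_l\ge3\}$. If $k\ne k(y)$, then $\lambda_k$ and all its derivatives vanish at $y$. The first two derivatives of $\lambda_k$ are bounded by absolute constants. To see this, note that they vanish unless the inner sum is below $1$. In that case its gradient is bounded, because a nonnegative function with bounded second derivative satisfies $(\psi')^2\le2\|\psi''\|_\infty\psi$, and its Hessian is diagonal with bounded entries.

Let $\Phi(t)=5(2+\arctan t)$, so that $\Phi>0$, $\Phi'>0$, and $\Phi'\ge1$ on $[-2,2]$. For $a\in[-1,1]^{T+1}$, define
\begin{align*}
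S_k(y,a)&=\lambda_k(y)\,\psi(4a_k-1)\,\Phi(y_k),\qquad1\le k\le T,\\
F(y,a)&=-\sum_{k=1}^TW(y_k)-\sum_{k=1}^{T+1}\lambda_k(y)a_k-\sum_{k=1}^TS_k(y,a),
\end{align*}
where $W$ is chosen as follows. The terms of $\partial F/\partial y_l$ that contain a derivative of some $\lambda_k$ vanish unless $y_l\in[2,4]$, and their sum is bounded in absolute value by a constant $C_2$. We fix a nondecreasing $C^\infty$ function $W$ with $W(0)=0$ and
\[
W'=1\text{ on }(-\infty,-2],\qquad W'=0\text{ on }[-1,1]\cup[5,\infty),\qquad W'\ge C_2+1\text{ on }[2,4].
\]
Let $U$ have orthonormal columns $u_1,\dots,u_T$, and let $V$ have unit columns $v_1,\dots,v_{T+1}$. The objective is
\[
f(z,w)=F(y,a),\qquad y=U^\top z,\quad a=V^\top w.
\]
At each point only one $\lambda_k$ contributes. Hence, for some $C_3\ge1$, we have on $X$ that
\begin{equation}\label{f-bounds}
\|\nabla^2f\|\le C_3,\qquad\|\nabla f\|\le C_3\sqrt T,\qquad f(0)-f\le C_3T.
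\end{equation}

\begin{lemma}\label{l-end}
If $(z,w)\in X$ and $\mcR(z,w)\le1/4$, then $\langle v_{T+1},w\rangle>1/2$.
\end{lemma}

\begin{proof}
For $p\in\cB(r)$ and any vector $b$,
\begin{equation}\label{angle}
\langle b,p\rangle\le r\|b\|/2\quad\Longrightarrow\quad\dist\big(0,-b+\mcN_{\cB(r)}(p)\big)\ge\|b\|/2 .
\end{equation}
Indeed, the normal cone is either $\{0\}$ or a ray at an angle of at least $\pi/3$ from $b$.

Let $e_l=-\partial F/\partial y_l$, so that $-\nabla_zf=Ue$. By the choice of $W$, we have $e_l\ge0$ always, and $e_l\ge1$ when $y_l\in(-\infty,-2]\cup[2,4]$. Also $e_l=0$ when $y_l\ge5$, because then $\lambda_l(y)=0$. Hence $\langle Ue,z\rangle=\sum_le_ly_l\le5\sqrt T\|e\|$, and \eqref{angle} gives $\|e\|\le1/2$. So every $y_l$ with $l\ge1$ lies in $(-2,2)\cup(4,\infty)$.

For $k=k(y)$ it follows that $\lambda_k(y)=1$, and thus $-\nabla_wf=tv_k$ for some $t\ge1$. By \eqref{angle}, $a_k>1/2$. If $k\le T$, then $y_k\in(-2,2)$ and $e_k\ge\Phi'(y_k)\ge1$, a contradiction. Therefore $k=T+1$.
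\end{proof}

We now define the fork. Let $(u_1,\dots,u_T,\tilde u_1,\dots,\tilde u_T)$ be a uniformly random orthonormal frame. Independently, let $v_1,\dots,v_{T+1}$ be independent uniform unit vectors, and let $J$ be uniform on $\{1,\dots,T\}$. Let $\zeta$ be a uniform unit vector orthogonal to $v_J$, and put $\delta^2=10^4\log n/n\le1$. Define $U'$ and $V'$ by
\[
u_l'=\begin{cases}u_l,&l<J,\\ \tilde u_l,&l\ge J,\end{cases}
\qquad
v_l'=\begin{cases}v_l,&l<J,\\ (1-\delta^2)v_J+\sqrt{2\delta^2-\delta^4}\,\zeta,&l=J,\\ -v_l,&l>J.\end{cases}
\]
The pair $(v_J,v_J')$ is a uniformly random pair of unit vectors at distance $\sqrt2\delta$. Hence, given $J$, the joint law is unchanged when $(U,V)$ and $(U',V')$ are swapped.

Write $y'=U'^\top z$, $a'=V'^\top w$, and $y^0=(y_1,\dots,y_{J-1},0,\dots,0)$. Let $\bar a=(a_J+a_J')/2$. Let $E$ be the function obtained from $F$ by deleting the term $S_J$ and replacing $\lambda_Ja_J$ by $\lambda_J\bar a$. Define
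\begin{equation}\label{def-g}
\begin{aligned}
g(z,w)={}&E(y,a)+E(y',a')-E(y^0,a)\\
&-\psi\Big(\frac{10(a_J-a_J')}{\delta^2}\Big)S_J(y,a)-\psi\Big(\frac{10(a_J'-a_J)}{\delta^2}\Big)S_J(y',a').
\end{aligned}
\end{equation}
Since $\lambda_k(y^0)=0$ for $k>J$, we have $E(y^0,a)=E(y^0,a')$. Therefore \emph{$g$ is unchanged by the swap}. The next lemma shows that $g$ is nevertheless very close to $f$ in mean square at each fixed point.

\begin{lemma}\label{l-fork}
For all $U$, $V$ and all $x\in X$,
\[
\bbE\big[\|\nabla(g-f)(x)\|^2+\|\nabla^2(g-f)(x)\|^2\ \big|\ U,V\big]\le\frac{C_4\log n}{nT}.
\]
\end{lemma}

\begin{proof}
Fix $x=(z,w)$, $U$ and $V$. Consider the event that $|y_l'|<1$ for all $l\ge J$ and $|\langle\zeta,w\rangle|<\delta/16$. Given $J$, each of $\tilde u_l$ and $\zeta$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. By \eqref{cap}, the event fails with probability at most
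\[
2Te^{-n/(800T)}+2e^{-n\delta^2/2048}\le4n^{-4}.
\]
The first two derivatives of $g-f$ are always bounded on $X$ by $C(\sqrt T+\delta^{-2})\le Cn$. So failure of the event contributes at most $Cn^{-2}\le C/(nT)$ to the expectation.

Suppose that the event holds. Then $E(y',a')=E(y^0,a)$ near $x$, and
\[
|a_J-a_J'-\delta^2a_J|\le\sqrt2\,\delta^2/16<0.09\,\delta^2 .
\]
If $a_J\ge1/5$, then $a_J-a_J'>\delta^2/10$, so the two factors $\psi$ in \eqref{def-g} equal $1$ and $0$ near $x$. If $a_J<1/5$, then also $a_J'<1/5$, so $S_J(y,a)$ and $S_J(y',a')$ vanish near $x$. In both cases, on a neighborhood of $x$,
\[
g-f=E(y,a)-S_J(y,a)-F(y,a)=\tfrac12\lambda_J(y)\langle v_J-v_J',w\rangle .
\]
The first two derivatives of this function at $x$ are bounded by $C\delta$, and they vanish unless $J=k(y)$. The latter has probability at most $1/T$. The contribution of the event is thus at most $C\delta^2/T$.
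\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dim}}]
Each pair $(U,V)$ defines an instance. A sample consists of a fresh copy of $(J,\tilde u_1,\dots,\tilde u_T,\zeta)$, drawn conditionally on $(U,V)$, and an independent variable $\varsigma\in\{-1,0,1\}$ with $\bbP(\varsigma=1)=\bbP(\varsigma=-1)=4\beta/N$. Set
\[
\tf=f+N\varsigma\,(g-f),\qquad\Sigma^2=\frac{8C_4\beta N\log n}{nT}.
\]
The gradient of $\tf$ is unbiased, and by Lemma \ref{l-fork} its variance is at most $\Sigma^2$. Integrating the Hessian along a segment and using Minkowski's inequality gives
\[
\bbE\|\nabla\tf(x,\xi)-\nabla\tf(x',\xi)\|^2\le(C_3+\Sigma)^2\|x-x'\|^2\qquad\forall x,x'\in X.
\]

Let $\mathcal E$ be the event that one of the $N$ samples has $\varsigma=1$ and all others have $\varsigma=0$. Then
\[
\bbP(\mathcal E)=4\beta(1-8\beta/N)^{N-1}>4\beta(1-8\beta)\ge2\beta .
\]
On $\mathcal E$, the sample average $\hf$ equals the function $g$ of that one sample. Let $(U,V)$ be random as above, and let $(\hat z,\hat w)$ be the output of the method. The swap preserves both $g$ and the joint law, and it changes the sign of $v_{T+1}$. Given $\mathcal E$, the disjoint events $\langle v_{T+1},\hat w\rangle>1/2$ and $\langle v_{T+1},\hat w\rangle<-1/2$ are therefore equally likely. By Lemma \ref{l-end},
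\[
\bbP\big(\mcR(\hat z,\hat w)>1/4\big)\ge\bbP(\mathcal E)/2>\beta .
\]
Hence the failure probability exceeds $\beta$ for some fixed $(U,V)$.

It remains to choose the scales. For (i), let $\bar T=L\Delta/\epsilon^2$ and $s_2=L/C_3$. For (ii), let $\bar T=L\Delta/(\sigma\epsilon)$ and $s_2=L\epsilon/(2C_3\sigma)$. In both cases take $T=\lfloor10^{-4}C_3^{-2}\bar T\rfloor$ and apply the $(4\epsilon,s_2)$-rescaling, which turns the threshold $1/4$ into $\epsilon$. For small $\kappa$, the hypotheses give $T\ge\bar T/C\ge1$, $n\ge10^4T\log n$, and $\bar T\le L\Delta/\epsilon^2$. By \eqref{f-bounds}, the rescaled objective is $L$-smooth, has gradient norm at most $\sqrt{L\Delta}\le L_f$, and has initial gap at most $\Delta$.

If $N<\kappa n\bar T\sigma^2/(\beta\epsilon^2\log n)$ and $\kappa$ is small enough, then $4\epsilon\Sigma\le\sigma$, so Assumption \ref{a1} holds. In case (ii) we also have $s_2(C_3+\Sigma)\le L$, so Assumption \ref{a-avg} holds. The method thus fails to return an $(\epsilon,\beta)$-solution on an admissible instance.
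\end{proof}

\subsection{Proof of the main result in Section \ref{sec:upper}}\label{sec:proof-upper}

For a run of Algorithm \ref{alg}, write
\[
d_k=\|x_{k+1}-x_k\|,\qquad e_k=\|v_k-\nabla f(x_k)\|,\qquad\bar e=\max_{k\le K}e_k.
\]
Since $\nabla f(x_k)\in\cB(L_f)$, we have $\|g_k-\nabla f(x_k)\|\le e_k$. The following deterministic lemma reduces the theorem to a bound on $\bar e$.

\begin{lemma}\label{l-alg}
Under Assumption \ref{a1}, every run satisfies $\|c(x_k)\|\le\epsilon$ for all $k$, and
\begin{equation}\label{alg-bounds}
\ell^2\sum_{k=1}^Kd_k^2\le\frac{K\epsilon^2}{100}+4\sum_{k=1}^Ke_k^2,\qquad\mcR(\hat x)\le0.3\,\epsilon+7\bar e .
\end{equation}
\end{lemma}

\begin{proof}
The definition of $x_{k+1}$ gives
\begin{gather}
\langle g_k,x_{k+1}-x_k\rangle+\ell d_k^2+\tfrac\rho2\|c(x_{k+1})\|^2\le\tfrac\rho2\|c(x_k)\|^2,\label{desc}\\
0\in g_k+2\ell(x_{k+1}-x_k)+\rho\nabla c(x_{k+1})c(x_{k+1})+\mcN_X(x_{k+1}).\label{opt}
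\end{gather}
Suppose that $\|c(x_{k+1})\|>\|c(x_k)\|$. Then \eqref{desc} implies $\ell d_k\le L_f$. By \eqref{opt} and \eqref{err}, $\rho\gamma\|c(x_{k+1})\|^\theta\le3L_f$, so $\|c(x_{k+1})\|\le\epsilon$. As $c(x_1)=0$, the first claim follows by induction.

Let $P=f+\rho\|c\|^2/2$. By \eqref{desc}, the smoothness of $f$, and $\ell\ge L$,
\[
P(x_{k+1})-P(x_k)\le-\tfrac\ell2d_k^2+e_kd_k\le-\tfrac\ell4d_k^2+e_k^2/\ell .
\]
Summing, and using $P(x_1)-\inf_XP\le\Delta\le K\epsilon^2/(400\ell)$, gives the first inequality in \eqref{alg-bounds}. It implies $\ell\min_kd_k\le\epsilon/10+2\bar e$. Finally, \eqref{opt} gives $\mcR(x_{k+1})\le e_k+3\ell d_k$, which yields the second inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
By Lemma \ref{l-alg}, it suffices to prove $\bbP(\bar e>\epsilon/10)\le\beta$. Let $D=\hf-f$. We compare the actual run with a \emph{reference run}, in which $\hf$ is replaced by $f$. The reference run is independent of the samples.

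\emph{Cases (i) and (ii).} Let $\bbP_0$ and $\bbP_1$ be the joint laws of the samples and $(v_1,\dots,v_K)$ in the reference run and the actual run. The iterates are the same function of $(v_1,\dots,v_K)$ under both laws.

Under $\bbP_0$, the vector $v_k-\nabla f(x_k)$ is the sum of the perturbations since the last restart. It has the law of $s'\zeta_1$ for some $s'\le\sqrt2s$. Gaussian concentration gives $\bbP(\|\zeta_1\|>2)\le e^{-\bar n/2}$. Together with \eqref{alg-bounds} and $\bbE_0[e_k^2]\le2s^2$, this shows that
\begin{equation}\label{ref}
\bbP_0(\bar e>\epsilon/10)\le Ke^{-\bar n/2}\le\beta/4,\qquad L^2\,\bbE_0\sum_{k=1}^Kd_k^2\le K\epsilon^2 .
\end{equation}
Given the samples and the past, $v_k$ is Gaussian with the same covariance under both laws. The means differ by $\nabla D(x_k)$ at a restart, and by $\nabla D(x_k)-\nabla D(x_{k-1})$ otherwise. Under $\bbP_0$ the iterates are independent of $D$. So the first difference has mean square at most $\sigma^2/N$. Under Assumption \ref{a-avg}, the second has mean square at most $L^2\bbE_0[d_{k-1}^2]/N$. The chain rule for relative entropy and \eqref{ref} now give
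\[
\mathrm{KL}(\bbP_0\,\|\,\bbP_1)\le\frac{800\,\bar n}{N\epsilon^2}\Big(\lceil K/q\rceil\sigma^2+qK\epsilon^2\one_{\{q>1\}}\Big).
\]
The bracket equals $K\sigma^2$ in case (i) and is at most $\sigma^2+3K\sigma\epsilon$ in case (ii). In both cases $\mathrm{KL}(\bbP_0\|\bbP_1)\le\beta/4$. The standard inequality $\int(\sqrt{d\bbP_1}-\sqrt{d\bbP_0})^2\le\mathrm{KL}(\bbP_0\|\bbP_1)$ implies
\[
\bbP_1(\bar e>\epsilon/10)\le2\,\bbP_0(\bar e>\epsilon/10)+2\,\mathrm{KL}(\bbP_0\|\bbP_1)\le\beta .
\]

\emph{Case (iii).} We use a stability recursion of the kind in \cite{HRS}. The reference iterates $x_k^0$ and estimates $g_k^0$ are now deterministic. Put $r_k=\|x_k-x_k^0\|$ and $b_k=\|\nabla D(x_k^0)\|$, so that $\bbE[b_k^2]\le\sigma^2/N$. Since $\hf$ is $L$-smooth, $\|g_k-g_k^0\|\le Lr_k+b_k$.

If $x,x'\in X$ satisfy $\|c(x)\|,\|c(x')\|\le\epsilon$, Taylor expansion of $c$ at each of the two points gives
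\[
\langle\nabla c(x)c(x)-\nabla c(x')c(x'),x-x'\rangle\ge\|c(x)-c(x')\|^2-\epsilon L_{\nabla c}\|x-x'\|^2 .
\]
By Lemma \ref{l-alg} this applies to $x_{k+1}$ and $x_{k+1}^0$. Subtract the two inclusions \eqref{opt}, take the inner product with $x_{k+1}-x_{k+1}^0$, and use the monotonicity of $\mcN_X$. The result is
\[
(2\ell-\rho\epsilon L_{\nabla c})\,r_{k+1}\le(2\ell+L)r_k+b_k ,
\]
and hence $\ell r_{k+1}\le3\ell r_k+b_k$. Since $r_1=0$ and $D$ is $2L$-smooth,
\[
e_k\le b_k+2Lr_k\le\sum_{j=1}^k3^{k-j}b_j\le\sum_{j=1}^K3^{K-j}b_j.
\]
By Minkowski's inequality, $\bbE[\bar e^2]\le9^K\sigma^2/(4N)\le\beta\epsilon^2/100$. This gives $\bbP(\bar e>\epsilon/10)\le\beta$. It also gives $\bbE[\bar e]\le\epsilon/10$, and so $\bbE[\mcR(\hat x)]\le\epsilon$ by \eqref{alg-bounds}.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

The question of \cite{LMX} has a negative answer for every method that works with the sample average function. Under their moment assumptions, averaging costs a factor of the dimension, however much computation is spent. With Lipschitz and smooth sample functions, a dimension-free guarantee exists but has exponential cost.

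Several points remain open. Under Assumption \ref{a-sure} with $\theta=1$, we have not determined the exponent, which lies between $\epsilon^{-2/3}$ and $\epsilon^{-2}$. We do not know whether Theorem \ref{thm:exp} holds in dimension polynomial in $N$, or without its limit on queries. Corollary \ref{coro:tight} concerns guarantees in probability, and for guarantees in expectation our bounds differ by a factor $\tmcO(\epsilon^{-1})$. Finally, it would be interesting to know how many independent sample averages, used adaptively, are needed to restore a polynomial dimension-free complexity.

\end{document}
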